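\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\score}{\mathtt{score}}
\newcommand{\diff}{\mathtt{diff}}
\newcommand{\capa}{\mathtt{cap}}

\begin{document}
\title{Controlling Elections under Scoring Rules by Adding or Deleting Votes: Large and Small Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Large and Small Spread}
\institute{}
\maketitle

\begin{abstract}
A scoring rule specifies a vector $\langle\alpha_1,\dots,\alpha_m\rangle$ for every number $m$ of candidates, and a vote gives $\alpha_i$ points to its $i$-th candidate. We study constructive control by adding or by deleting at most $\ell$ votes, with $\ell$ as the parameter. Zhou, Wang and Guo proved that the deletion problem is W[2]-hard for the Borda rule and asked for a parameterized dichotomy for scoring rules.
We consider rules whose vectors are rational and computable in polynomial time. The \emph{spread} $s(m)$ is the number of entries that differ from a most frequent entry. We prove that both control problems are W[2]-hard for every rule with $s(m)=m^{\Omega(1)}$, which includes Borda, and W[1]-hard for every rule with $s(m)=\Omega(\log m)$.
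For pure rules with $s(m)=o(\log m/\log\log m)$, at a computable rate, we prove a dichotomy. Subtract the most frequent entry from all entries. Both problems are FPT if, for all large $m$, either the nonzero entries have the same sign, or one entry is alone in its sign and divides all others. Otherwise, both are W[1]-hard.
Between the two ranges, the border between FPT and W[1]-hardness depends on the rule: it lies at $t=\Theta(\log m)$ for $t$-approval and at $t=\Theta(\log m/\log\log m)$ for Borda with $t$-truncated votes. A full classification of this intermediate range, and of rules with oscillating spread, remains open.
\end{abstract}

\section{Introduction}
The chair of an election can often influence who takes part in it. Bartholdi, Tovey and Trick~\cite{BTT} asked how hard it is to use this power to make a chosen candidate $p$ win; see~\cite{FR} for a survey. We consider two such problems, constructive control by adding votes (CCAV) and by deleting votes (CCDV). In both, the chair may perform at most $\ell$ operations.

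The classical complexity of these problems is known for all \emph{pure} scoring rules with efficiently computable vectors. Purity, a notion due to Betzler and Dorn~\cite{BD}, means that the vector for $m+1$ candidates arises by inserting one entry into the vector for $m$ candidates. Hemaspaandra, Hemaspaandra and Schnoor~\cite{HHS} classified CCAV, and Hemaspaandra and Schnoor~\cite{HS} classified CCDV. Apart from a short list of rules, the problems are NP-complete.

For the parameter $\ell$, the results we know of concern particular rules. For Borda, Liu and Zhu~\cite{LZ} proved that CCAV is W[2]-hard, and Zhou, Wang and Guo~\cite{ZWG} proved the same for CCDV. On the tractable side, Yang and Guo~\cite{YG} gave FPT algorithms for $t$-approval with constant $t$. Zhou et al.\ gave FPT algorithms, with parameters $\ell$ and $t$, for Borda with votes that rank at most $t$ candidates. They suggested that their reduction might extend to other scoring rules, and asked for a parameterized counterpart of the dichotomy in~\cite{HHS}.

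{\bf Our results:} We answer this question for pure rules of large or small spread. Let $s(m)$ be the spread of the vector for $m$ candidates, that is, the number of entries different from a most frequent one. Let $d(m)$ be its number of distinct entries. All vectors are assumed to be rational and computable in polynomial time, and $o(\cdot)$ is meant with a computable rate. Every result holds for CCAV and CCDV, in the unique-winner and in the co-winner model.

First, the W[2]-hardness of Borda control uses nothing about Borda except its large spread. It holds for every rule with $s(m)=m^{\Omega(1)}$, whatever the sizes of the entries. Examples are the Dowdall rule $\langle 1,\frac12,\dots,\frac1m\rangle$, the rule $\langle 2^{m-1},\dots,2,1\rangle$, and $\lfloor\sqrt m\rfloor$-approval. A spread of $\Omega(\log m)$ already gives W[1]-hardness. Neither result needs purity.

Second, for pure rules with $s(m)\log d(m)=o(\log m)$, the complexity is decided by an arithmetic condition, which we call \emph{divisibility}. For instance, control is FPT for $\langle 3,1,\dots,1,0\rangle$ and $\langle 2,2,1,\dots,1,0\rangle$, but W[1]-complete for $\langle 5,2,\dots,2,0\rangle$ and $\langle 2,2,1,\dots,1,0,0\rangle$. Table~\ref{tab} lists the results.

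Third, we solve Borda control with $t$-truncated votes in $O^*((2t\ell)^{O(t\ell)})$ time. The bounds in~\cite{ZWG} contain a factor $(\ell+1)^{\Theta(t^2)}$ and, for CCDV, a factor $2^{t\ell^2}$. Our bound makes the problems FPT in $\ell$ alone for $t=o(\log m/\log\log m)$, and we prove W[1]-hardness for $t=\Omega(\log m/\log\log m)$.

The classification does not cover every pure rule. In general it leaves out divisible rules whose spread lies between $\log m/\log\log m$ and $\log m$, and rules whose spread keeps moving between the ranges above.

\begin{table}[t]
\centering
\caption{Complexity of CCAV and CCDV with parameter $\ell$. Conditions are required for all large $m$. New results are in bold.}
\label{tab}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Rules & Further assumptions & Complexity\\
\hline
Borda & & W[2]-h~\cite{LZ,ZWG}\\
$t$-approval, $t$-truncated Borda & $t$ constant & FPT~\cite{YG,ZWG}\\
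\hline
$s(m)=m^{\Omega(1)}$ & & {\bf W[2]-h [Thm.~\ref{thm:w2}]}\\
$s(m)=\Omega(\log m)$ & & {\bf W[1]-h [Thm.~\ref{thm:log}]}\\
$s(m)\log d(m)=o(\log m)$ & divisible & {\bf FPT [Thm.~\ref{thm:fpt}]}\\
$s(m)\le m/3$ & pure, not divisible & {\bf W[1]-h [Thm.~\ref{thm:indiv}]}\\
$s(m)=O(1)$ & pure, not divisible & {\bf W[1]-complete [Thm.~\ref{thm:indiv}]}\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
An election $(C,V)$ has a set $C$ of $m$ candidates and a multiset $V$ of votes, which are linear orders of $C$. Under a scoring vector $\alpha=\langle\alpha_1,\dots,\alpha_m\rangle$ with $\alpha_1\ge\dots\ge\alpha_m$, a vote gives $\alpha_i$ points to the candidate in position $i$. We write $\score(c,V)$ for the total of $c$, and $\diff(c,c',V)=\score(c,V)-\score(c',V)$.

Candidate $p$ \emph{wins} in the unique-winner model if $\diff(c,p,V)<0$ for all $c\ne p$, and in the co-winner model if $\diff(c,p,V)\le0$ for all $c$. To treat both at once, we set $\eta=1$ in the first model and $\eta=0$ in the second.

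We write $[k]=\{1,\dots,k\}$, and logarithms are binary. Bounds with $\Omega(\cdot)$ hold for all large $m$. As is usual in parameterized complexity, $g=o(h)$ means that $g(m)\le h(m)/\iota(m)$ for all large $m$, where $\iota$ is computable, nondecreasing and unbounded.

\subsection{Scoring Rules, Spread and Divisibility}\label{sec:rules}
A \emph{scoring rule} $f$ provides, for each $m$, a rational scoring vector $\alpha^m$ that is computable in time polynomial in $m$. It is \emph{pure} if each $\alpha^m$ arises from $\alpha^{m+1}$ by deleting one entry. The \emph{spread} of a vector is its length minus the largest multiplicity of an entry. We write $s(m)$ for the spread of $\alpha^m$ and $d(m)$ for its number of distinct entries, so $d(m)\le s(m)+1$.

Adding a constant to all entries, or multiplying them by a positive number, does not change the winners. To \emph{normalize} a vector, we subtract a most frequent entry. The spread is then the number of nonzero entries.

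\begin{definition}
A finite multiset of nonzero rationals is \emph{divisible} if all its members have the same sign, or if it has a member $\gamma$ such that all other members have the opposite sign and are integer multiples of $\gamma$. A rule is \emph{divisible} if, for all large $m$, we have $s(m)<m/2$ and the nonzero entries of the normalized vector $\alpha^m$ form a divisible multiset.
\end{definition}

{\bf Example 1:} The vectors $\langle3,1,\dots,1,0\rangle$ and $\langle2,2,1,\dots,1,0\rangle$ give the divisible multisets $\{2,-1\}$ and $\{1,1,-1\}$. The vectors $\langle5,2,\dots,2,0\rangle$ and $\langle2,2,1,\dots,1,0,0\rangle$ give $\{3,-2\}$ and $\{1,1,-1,-1\}$, which are not divisible. The $t$-approval vector, with $t<m/2$ ones followed by zeros, has spread $t$ and gives a divisible multiset. Borda's vector $\langle m-1,\dots,1,0\rangle$ has spread $m-1$.

\subsection{Top-Truncated Votes}
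A \emph{$t$-truncated} vote ranks only $j\le t$ candidates. We use the three variants of Borda studied in~\cite{ZWG}. Under $\mathtt{Borda}_\uparrow$, the $i$-th candidate gets $m-i$ points and the unranked candidates get $0$. Under $\mathtt{Borda}_\downarrow$, these scores are $j-i+1$ and $0$. Under $\mathtt{Borda}_{av}$, they are $m-i$ and $(m-j-1)/2$.

\subsection{Problem Definitions}
The rule $f$ is fixed, and the parameter is $\ell$.
\begin{quote}
{\bf Constructive Control by Adding Votes} ($f$-CCAV)\\
{\bf Input}: An election $(C,V)$, a candidate $p\in C$, a multiset $V^*$ of unregistered votes, and an integer $\ell\ge0$.\\
{\bf Question}: Is there $D\subseteq V^*$ with $|D|\le\ell$ such that $p$ wins $(C,V\cup D)$?
\end{quote}
\begin{quote}
{\bf Constructive Control by Deleting Votes} ($f$-CCDV)\\
{\bf Input}: An election $(C,V)$, a candidate $p\in C$, and an integer $\ell\ge0$.\\
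{\bf Question}: Is there $D\subseteq V$ with $|D|\le\ell$ such that $p$ wins $(C,V\setminus D)$?
\end{quote}

The \emph{dual} rule $f^*$ has the vectors $\langle-\alpha_m,\dots,-\alpha_1\rangle$. The following fact is from~\cite{HS}. We include the argument to show that it preserves the parameter.

\begin{lemma}\label{lem:dual}
$f$-CCDV reduces to $f^*$-CCAV in polynomial time, with the same $\ell$.
\end{lemma}
\begin{proof}
For each $v\in V$, make the reversal of $v$ an unregistered vote, and register the other $m-1$ cyclic shifts of this reversal. Under $f^*$, the reversal gives each candidate the negative of the score that $v$ gives it under $f$. All $m$ shifts together give everybody the same score. So, up to a common constant, the registered shifts reproduce the scores of $v$, and adding the reversal cancels them.\qed
\end{proof}

We have $f^{**}=f$, and the hypotheses of all our hardness theorems are invariant under duality. Hence it suffices to prove hardness for CCDV.

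\subsection{Parameterized Complexity}
We use the standard notions of FPT, W[1], W[2] and parameterized reduction. {\sc Clique} is W[1]-complete and {\sc Dominating Set} is W[2]-complete with respect to the solution size~\cite{DF}. The notation $O^*(\cdot)$ hides factors polynomial in the input length. We also use two published tools.
\begin{itemize}
\item For an $N$-element set and an integer $k$, one can construct in $2^{O(k)}N^{O(1)}$ time a \emph{$k$-perfect family}: a family of colorings with colors $[k]$ such that every subset of size at most $k$ is colored injectively by one of them~\cite{NSS}.
\item A problem is in W[1] if a nondeterministic random access machine decides it in FPT time, with FPT-bounded numbers and addresses, and makes all guesses in its last $h(\ell)$ steps, for a computable $h$~\cite{CFG}.
\end{itemize}

An instance of \emph{$(a,b)$-CSP} consists of variables with finite domains, and of constraints. Each constraint involves exactly $a$ distinct variables and lists their allowed assignments. Each variable occurs in exactly $b$ constraints. The question is whether some assignment satisfies all constraints, and the parameter is the number of constraints. The next lemma is a routine variation of known reductions.

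\begin{lemma}\label{lem:csp}
If $a,b\ge2$ and $\max\{a,b\}\ge3$, then $(a,b)$-CSP is W[1]-hard.
\end{lemma}
\begin{proof}
Let $(\mathcal G,k)$ be a {\sc Clique} instance with $k\ge2$ and at least one edge. For distinct $i,j\in[k]$, take a variable $X_{ij}$ ranging over the vertices. For each $i$, arrange the variables $X_{ij}$ in a path and require consecutive ones to be equal. For $i<j$, require $X_{ij}$ and $X_{ji}$ to be adjacent in $\mathcal G$. This instance is satisfiable exactly if $\mathcal G$ has a $k$-clique. Its constraints have two variables, and each variable occurs at most three times.

We get a second, equivalent instance by exchanging roles. Each old constraint becomes a variable ranging over its allowed assignments. Each old variable $X$ becomes a constraint saying that the assignments involving $X$ agree on $X$. Now constraints have at most three variables, and each variable occurs twice.

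Take the first instance if $b\ge3$, and the second otherwise. Add always-true unary constraints until each variable occurs exactly $b$ times, and take $b$ disjoint copies of the result. For each constraint with $a'<a$ variables, create $a-a'$ new variables with one-element domains and insert them into all $b$ copies of that constraint.\qed
\end{proof}

\section{Parameterized Complexity for Large Spread}
A reduction to CCDV needs auxiliary votes that set the initial scores, and the chair may delete these votes too. We first remove this obstacle for all vectors of spread at least four. Setting scores by moving points to or from a dummy candidate is a standard technique; see~\cite[Lemma~4.7]{HHS}. Here we combine it with two \emph{guards} $w_1,w_2$, which prevent the deletion of any auxiliary vote.

\begin{lemma}\label{lem:guard}
Let $\alpha$ be a vector of length $m$ and spread at least $4$, and let $\delta$ be the least positive difference of two entries. Let $C$ be a set of $m$ candidates, let $p,w_1,w_2,z\in C$ be distinct, and let $U\subseteq C\setminus\{p,w_1,w_2,z\}$. Let $W$ be a multiset of votes of the form $w_1>w_2>\dots>p$. Let $\ell\ge1$, and for each $u\in U$ let a threshold $T(u)$ be given as a sum of $\ell$ entries of $\alpha$, with repetitions allowed. In time polynomial in $\ell$ and the input length, one can compute $V\supseteq W$ with the following properties.
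\begin{enumerate}
\item[(i)] If $D\subseteq W$, $|D|=\ell$, and $\score(u,D)\ge T(u)$ for all $u\in U$, then $p$ wins $(C,V\setminus D)$.
\item[(ii)] If $D\subseteq V$, $|D|\le\ell$, and $p$ wins $(C,V\setminus D)$, then $D\subseteq W$, $|D|=\ell$, and $\score(u,D)>T(u)-\delta$ for all $u\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since the spread is at least $4$, we have $\alpha_2>\alpha_{m-2}$. Call the numbers $g_i=\alpha_i-\alpha_{i+1}$ \emph{gaps}. One of them equals $\delta$.

For $y\ne z$ and $i<m$, a \emph{transfer} is the following set of $m$ votes. Arrange $C\setminus\{z\}$ in a cycle in which $w_1,p,w_2$ are consecutive in this order, and insert $z$ directly before $y$. Take the $m$ linear orders obtained by cutting the cycle. In the one with $z$ and $y$ in positions $i$ and $i+1$, swap these two. Then $y$ receives $\sum_j\alpha_j+g_i$ points, $z$ receives $\sum_j\alpha_j-g_i$, and all others receive $\sum_j\alpha_j$. Inserting $z$ directly after $y$ gives the opposite transfer. The swap moves only $z$ relative to the other candidates. Therefore,
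\begin{quote}
$(*)$ every vote of a transfer ranks $p$ above $w_2$ or ranks $w_1$ in one of the last three positions.
\end{quote}

We obtain $V$ by adding transfers to $W$ so that
\begin{align*}
\diff(w_j,p,V)&=\ell(\alpha_j-\alpha_m)-\eta\delta &&\text{for }j=1,2,\\
\diff(u,p,V)&=T(u)-\ell\alpha_m-\eta\delta &&\text{for }u\in U,\\
\diff(c,p,V)&=-\delta &&\text{for all other }c\notin\{p,z\},
\end{align*}
and $\diff(z,p,V)<0$. For each $c\notin\{p,z\}$, the desired value minus $\diff(c,p,W)$ is an integer combination of gaps with coefficients of absolute value at most $|W|+\ell+1$. So polynomially many transfers with $y=c$ achieve the equations. Afterwards, $\diff(z,p,\cdot)$ is at most a polynomial multiple of the largest gap $g$. Transferring $g$ from $z$ to each other candidate lowers this difference by $mg$ and preserves the equations. Polynomially many such rounds make it negative.

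For (i), deleting $D$ leaves the guards and the members of $U$ with difference at most $-\eta\delta$ to $p$. The other differences stay negative, because $p$ is last in every deleted vote.

For (ii), every final difference to $p$ is less than $(1-\eta)\delta$. Hence
\[
\diff(w_j,p,D)>\ell(\alpha_j-\alpha_m)-\delta,\qquad
\diff(u,p,D)>T(u)-\ell\alpha_m-\delta .
\]
A vote contributes at most $\alpha_1-\alpha_m$ to $\diff(w_1,p,D)$. It contributes at least $\delta$ less unless it gives $\alpha_1$ to $w_1$ and $\alpha_m$ to $p$. As $\alpha_1-\alpha_m\ge\delta$, the set $D$ consists of exactly $\ell$ votes that give these two scores. Each of them gives at most $\alpha_2$ to $w_2$, and by the inequality for $w_2$, each gives exactly $\alpha_2$. Since $\alpha_1\ge\alpha_2>\alpha_{m-2}\ge\alpha_m$, property $(*)$ shows that no vote of $D$ belongs to a transfer. Finally, $\score(p,D)=\ell\alpha_m$ gives the bound on $\score(u,D)$.\qed
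\end{proof}

Like Zhou et al.~\cite{ZWG}, we encode domination by high and low positions in a vote. By Lemma~\ref{lem:guard}, it no longer matters by how much their scores differ.

\begin{lemma}\label{lem:dense}
Given a graph $\mathcal G$ on the vertex set $[n']$, an integer $k\in[n']$, and a vector $\alpha$ of spread at least $2n'+2$, one can compute in polynomial time a CCDV instance for $\alpha$ with $\ell=k$ that has a solution if and only if $\mathcal G$ has a dominating set of size at most $k$.
\end{lemma}
\begin{proof}
We have $m\ge2n'+3$. Also $\alpha_{n'+2}>\alpha_{m-n'}$, since otherwise $m-2n'-1$ entries would be equal. Thus $\alpha_{j+2}\ge\alpha_{m-j}+\delta$ for all $j\in[n']$.

Let $C$ consist of $p,w_1,w_2,z$, the set $U=\{u_1,\dots,u_{n'}\}$, and $m-n'-4$ dummies. For each vertex $i$, put a vote $v_i$ of the form $w_1>w_2>\dots>p$ into $W$. It ranks $u_j$ in position $j+2$ if $j$ is equal or adjacent to $i$, and in position $m-j$ otherwise. Its remaining positions are filled arbitrarily. Apply Lemma~\ref{lem:guard} with $T(u_j)=\alpha_{j+2}+(\ell-1)\alpha_{m-j}$.

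\noindent``$\Longrightarrow$'': Let $D$ be a solution. By (ii), it consists of $k$ votes $v_i$. If the corresponding vertices did not dominate some $j$, then $\score(u_j,D)=\ell\alpha_{m-j}\le T(u_j)-\delta$, contradicting (ii).

\noindent``$\Longleftarrow$'': Extend a dominating set to exactly $k$ vertices. Their votes give each $u_j$ at least $T(u_j)$ points, so they form a solution by (i).\qed
\end{proof}

\begin{theorem}\label{thm:w2}
Let $f$ be a scoring rule with $s(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$. Then $f$-CCDV and $f$-CCAV are W[2]-hard with respect to $\ell$.
\end{theorem}
\begin{proof}
Fix a sufficiently large integer $c\ge1/\varepsilon$. Given a {\sc Dominating Set} instance with $n'$ vertices, apply Lemma~\ref{lem:dense} to $\alpha^m$ with $m=(2n'+2)^c$.\qed
\end{proof}

Lemma~\ref{lem:dense} also serves as a fallback in our W[1]-hardness proofs. The idea of choosing between two constructions after inspecting the vector is taken from~\cite{HHS}.

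\begin{remark}\label{rem:fallback}
Given a {\sc Clique} instance, compute an equivalent {\sc Dominating Set} instance by a parameterized reduction. If it has $n'$ vertices, put $S=2n'+2$. Suppose that we then choose an FPT-bounded number $m$, which may depend on $S$. If $s(m)\ge S$, Lemma~\ref{lem:dense} completes a reduction to $f$-CCDV. So we may assume that the normalized vector $\alpha^m$ has fewer than $S$ nonzero entries.
\end{remark}

With logarithmic spread, a vote cannot describe a whole neighborhood, but it can still spell out the names of a few vertices. Comparing names bit by bit is a known device in reductions to {\sc Set Cover} with a small universe; see, e.g.,~\cite{Lin}. When the vector contains an arithmetic progression, we write names as permutations instead, which takes fewer positions.

\begin{theorem}\label{thm:log}
Let $f$ be a scoring rule such that
\begin{enumerate}
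\item[(a)] $s(m)=\Omega(\log m)$, or
\item[(b)] the entries of $\alpha^m$ include a nonconstant arithmetic progression with $\Omega(\log m/\log\log m)$ terms.
\end{enumerate}
Then $f$-CCDV and $f$-CCAV are W[1]-hard with respect to $\ell$.
\end{theorem}
\begin{proof}
Given a {\sc Clique} instance, compute $S$ as in Remark~\ref{rem:fallback} and an equivalent $(3,2)$-CSP instance. Let the latter have $q\ge2$ constraints, hence $3q/2$ variables, and domains contained in $[N]$. We may assume that $N$ exceeds any fixed constant. Let $L=\lceil\log N\rceil$, and let $r$ be the least integer with $r!\ge N$. Then $r\le2L$ and $r=O(\log N/\log\log N)$. Put
\[
m=N^c+S+10L+q+3qL+4 .
\]
For a large enough integer constant $c$, we have $s(m)\ge5L+4$ in case (a), and a progression of $5r+5$ terms in case (b). It can be found by trying all choices of its first two terms. Let $\alpha$ be the normalized vector $\alpha^m$. By Remark~\ref{rem:fallback}, we may assume that it has fewer than $S$ nonzero entries.

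A \emph{code} for a set $B$ of positions consists of distinct vectors $\pi_1,\dots,\pi_N$ and a vector $\theta$, such that every $\pi_x$ and every $\theta-\pi_x$ is a rearrangement of $(\alpha_i)_{i\in B}$.

\smallskip
{\bf Claim.} Among the positions $3,\dots,m-1$, we can find five disjoint \emph{blocks} of size at most $2L$, each with a code, and one further position with an entry $\gamma\ne0$.

{\bf Proof of Claim.} In case (a), at least $5L+1$ of these positions have nonzero entries, and at least $5L$ have zero entries. Let a block consist of $L$ positions with nonzero entries $\gamma_1,\dots,\gamma_L$ and $L$ positions with entry $0$. Coordinates $2j-1$ and $2j$ of $\pi_x$ are $(\gamma_j,0)$ or $(0,\gamma_j)$, according to the $j$-th bit of $x-1$. Set $\theta=(\gamma_1,\gamma_1,\dots,\gamma_L,\gamma_L)$.

In case (b), choose one position for each term, and discard the first two and the last of these positions. The remaining $5r+2$ lie in $\{3,\dots,m-1\}$. Form five blocks of $r$ consecutive terms. One of the two other terms is nonzero. For each block, take $N$ different permutations of its terms as $\pi_1,\dots,\pi_N$. Let every coordinate of $\theta$ be the sum of the largest and the smallest term of the block. This proves the claim.
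\smallskip

A variable shares a constraint with at most four other variables. So we can greedily assign a block $B_X$ to each variable $X$ such that variables of the same constraint get different blocks. Below, $\pi_x$ and $\theta$ refer to the code of $B_X$. Call one of the two constraints containing $X$ its first constraint, and the other its second.

The set $U$ contains a candidate $c_K$ for each constraint $K$, and a list $Z_X$ of $|B_X|$ candidates for each variable $X$. Thus $|U|\le q+3qL$. We add $p,w_1,w_2,z$ and dummies to get $m$ candidates. For each constraint $K$ and each assignment $\tau$ allowed by $K$, put into $W$ a vote $w_1>w_2>\dots>p$ with the following placements.
\begin{itemize}
\item Candidate $c_K$ takes the further position, with entry $\gamma$.
\item For each variable $X$ of $K$, the list $Z_X$ fills $B_X$. It receives the scores $\pi_{\tau(X)}$ if $K$ is the first constraint of $X$, and $\theta-\pi_{\tau(X)}$ otherwise.
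\item All other members of $U$ take unused positions with entry $0$. There are enough of these by the choice of $m$.
\end{itemize}
Set $\ell=q$ and $T(c_K)=\gamma$, and let $\theta$ be the list of thresholds of $Z_X$. Each threshold is a sum of $\ell$ entries, since $0$ is an entry and $\ell\ge2$. Apply Lemma~\ref{lem:guard}. We show that the CSP instance is satisfiable if and only if the CCDV instance has a solution.

\noindent``$\Longrightarrow$'': A satisfying assignment selects one vote for each constraint. These votes meet all thresholds exactly, so they form a solution.

\noindent``$\Longleftarrow$'': Let $D$ be a solution. Then $D\subseteq W$ and $|D|=q$. If $n_K$ votes of $D$ belong to $K$, then $n_K\gamma>\gamma-\delta$. Since $|\gamma|\ge\delta$, this gives $n_K\ge1$ for all $K$ if $\gamma>0$, and $n_K\le1$ for all $K$ if $\gamma<0$. As $\sum_Kn_K=q$, we get $n_K=1$ for all $K$ in both cases.

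Suppose that the votes chosen for the first and second constraint of $X$ give it the values $x$ and $y$. Then $Z_X$ receives the scores $\theta+\pi_x-\pi_y$ from $D$. If $x\ne y$, then $\pi_x$ and $\pi_y$ are different vectors with the same sum. So some coordinate of $\pi_x-\pi_y$ is negative, and hence at most $-\delta$. This contradicts Lemma~\ref{lem:guard}(ii). Therefore the chosen assignments agree on every variable and together satisfy all constraints.\qed
\end{proof}

\section{Parameterized Complexity for Small Spread}
We first give an algorithm for divisible rules. It uses the color-coding method of Alon, Yuster and Zwick~\cite{AYZ}. When both signs occur, one operation may push a rival above $p$ while another pulls the same rival back, so the operations cannot be chosen independently. Divisibility lets us record these dependencies in a graph with at most one cycle per component.

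An integer vector has \emph{type} $+$ if its positive entries sum to at most $1$, and \emph{type} $-$ if its negative entries sum to at least $-1$.

\begin{lemma}\label{lem:alg}
Let $\sigma\in\mathbb Z^C$, $p\in C$, and $\ell\ge1$. Let $M$ be a multiset of vectors in $\mathbb Z^C$ that have a common type. Suppose that each has at most $s\ge1$ nonzero entries, and that all entries lie in a given set $A\ni0$ of $d\ge2$ integers. In $O^*((\ell d)^{O(\ell s)})$ time, one can decide whether there is $D\subseteq M$ with $|D|\le\ell$ such that $p$ wins under the scores $\sigma+\sum_{v\in D}v$.
\end{lemma}
\begin{proof}
Let $U=C\setminus\{p\}$. After testing $D=\emptyset$, the algorithm tries all choices in Steps (1)--(3) and performs Steps (4) and (5) for each.

(1) Choose $k\in[\ell]$ and $y_1,\dots,y_k\in A$. For $c\in U$, put
\[
\capa(c)=\sigma(p)+\sum_iy_i-\sigma(c)-\eta .
\]
We look for different members $v_1,\dots,v_k$ of $M$ with $v_i(p)=y_i$ and $\sum_iv_i(c)\le\capa(c)$ for all $c\in U$. Let $C^+=\{c\in U:\capa(c)<0\}$. Each member of $C^+$ needs a nonzero entry in some $v_i$, so we discard the choice if $|C^+|>ks$.

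(2) Choose a coloring of $M$ from a $k$-perfect family. Choose a coloring of $U\setminus C^+$ from a $ks$-perfect family, and call its colors \emph{ordinary}. Give each member of $C^+$ a new color of its own. We keep only those $v\in M$ for which the candidates $c\in U$ with $v(c)\ne0$ have distinct colors. The \emph{pattern} of such a $v$ maps the color of each of these candidates $c$ to $v(c)$, and all other colors to $0$.

(3) Choose patterns $x_1,\dots,x_k$ of kept vectors. Discard the choice unless $\sum_ix_i(\chi)\le\capa(c)$ for each $c\in C^+$ and its color $\chi$.

(4) For each ordinary color $\chi$, let index $i$ own $|x_i(\chi)|$ tokens of color $\chi$, with the sign of $x_i(\chi)$. Pair positive with negative tokens of color $\chi$, in any way, until one kind runs out. This leaves $R_\chi=\max\{0,\sum_ix_i(\chi)\}$ positive tokens unpaired. Each pair, with owners $i$ and $j$, defines a \emph{link} $(i,j,\chi)$.

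(5) Let $M_i$ consist of the kept vectors $v$ of color $i$ that have $v(p)=y_i$, have pattern $x_i$, and satisfy $\capa(c)\ge R_\chi$ whenever $v(c)\ne0$ and $c$ has an ordinary color $\chi$. Accept if there are $v_i\in M_i$, for $i\in[k]$, such that for each link $(i,j,\chi)$ the vectors $v_i$ and $v_j$ are nonzero on the same candidate of color $\chi$.

\smallskip
{\bf Claim.} The running time is $O^*((\ell d)^{O(\ell s)})$.

{\bf Proof of Claim.} Step (1) has at most $\ell d^\ell$ choices, and Step (2) has $O^*(2^{O(ks)})$. The candidates have at most $2ks$ colors. So there are at most $d^s\sum_{j\le s}\binom{2ks}{j}\le(2ekd)^s$ patterns, and Step (3) has at most $(2ekd)^{ks}$ choices.

By the type condition, there is a sign such that each index owns at most one token of this sign, over all colors. Every pair contains such a token. Hence there are at most $k$ pairs, and Step (4) takes polynomial time without listing the other tokens. Moreover, charging each link to the owner of this token assigns distinct endpoints to distinct links. So each component of the multigraph of links on $[k]$ has at most as many edges as vertices, and it becomes a forest when a suitable vertex is removed. We treat the components separately. We try every vector for the removed vertex and solve the remaining forest by dynamic programming from the leaves. Thus Step (5) takes polynomial time, which proves the claim.
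\smallskip

Suppose that a solution with $k\ge1$ members exists. Some coloring of $M$ is injective on it, and we number its members $v_1,\dots,v_k$ by their colors. Let $y_i=v_i(p)$. Some coloring of $U\setminus C^+$ is injective on the at most $ks$ candidates where some $v_i$ is nonzero. Let $x_i$ be the pattern of $v_i$. For each such candidate $c$, of color $\chi$, we have $\sum_ix_i(\chi)=\sum_iv_i(c)\le\capa(c)$ and $\capa(c)\ge0$. Hence $R_\chi\le\capa(c)$, and so $v_i\in M_i$. The test in Step (3) is passed, and all links are respected by injectivity. So the algorithm accepts.

Conversely, suppose that it accepts with $v_1,\dots,v_k$. These are different members of $M$, since their colors differ. Step (3) guarantees the bounds for $C^+$. Let $c\in U\setminus C^+$ have color $\chi$, and let $I=\{i:v_i(c)\ne0\}$. If $I=\emptyset$, then $\sum_iv_i(c)=0\le\capa(c)$. Otherwise $R_\chi\le\capa(c)$, by the definition of the sets $M_i$. A link of color $\chi$ with one end in $I$ has both ends in $I$. So the paired tokens of color $\chi$ owned by members of $I$ cancel, and
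\[
\sum_{i=1}^kv_i(c)=\sum_{i\in I}x_i(\chi)\le R_\chi\le\capa(c).
\]
Therefore $p$ wins.\qed
\end{proof}

\begin{theorem}\label{thm:fpt}
For every divisible scoring rule $f$, the problems $f$-CCDV and $f$-CCAV can be solved in $O^*((\ell\cdot d(m))^{O(\ell\cdot s(m))})$ time for $\ell\ge1$. If moreover $s(m)\log d(m)=o(\log m)$, they are FPT with respect to $\ell$.
\end{theorem}
\begin{proof}
For bounded $m$, there are boundedly many different votes, and we can try in polynomial time how many of each to add or delete. The case $s(m)=0$ is trivial. Otherwise, normalize $\alpha^m$. If its nonzero entries have the same sign, multiply by a common denominator. If not, divide by $|\gamma|$, where $\gamma$ is the entry from the definition of divisibility. In both cases, the score vectors of the votes become integer vectors of a common type. Apply Lemma~\ref{lem:alg} with $\sigma(c)=\score(c,V)$. For CCAV, $M$ consists of the score vectors of the votes in $V^*$. For CCDV, it consists of the negated score vectors of the votes in $V$.

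The factor $(\ell\cdot d(m))^{O(\ell\cdot s(m))}$ is at most $2^{g(\ell)s(m)\log d(m)}$ for a computable $g$. Suppose that $s(m)\log d(m)\le\log m/\iota(m)$. If $\iota(m)\ge g(\ell)$, the factor is at most $m$. Otherwise $m$, and with it the factor, is bounded by a computable function of $\ell$.\qed
\end{proof}

We now show that divisibility cannot be dropped. We first prove hardness of an auxiliary problem. For a fixed finite multiset $\Gamma$ of nonzero integers, a \emph{move} on a set $U$ is a vector in $\mathbb Z^U$ whose nonzero entries form a submultiset of $\Gamma$.
\begin{quote}
{\bf $\Gamma$-Load}\\
{\bf Input}: A set $U$, integers $\capa(u)$ for $u\in U$ written in unary, a multiset $M$ of moves on $U$, and an integer $\ell\ge1$.\\
{\bf Question}: Is there $D\subseteq M$ with $|D|\le\ell$ such that the \emph{load} $\sum_{\mu\in D}\mu(u)$ of each $u\in U$ is at most its capacity $\capa(u)$?
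\end{quote}
We say that $\mu$ \emph{raises} $u$ by $a>0$ if $\mu(u)=a$, and \emph{lowers} $u$ by $b>0$ if $\mu(u)=-b$.

\begin{lemma}\label{lem:load}
If $\Gamma$ is not divisible, then $\Gamma$-Load is W[1]-hard with respect to $\ell$.
\end{lemma}
\begin{proof}
Let $P$ be the multiset of positive members of $\Gamma$, and $Q$ the multiset of absolute values of its negative members. Both are nonempty. In each of the two cases below, we reduce from a CSP with $q$ constraints and $r$ variables. Throughout, $K$ denotes a constraint, $\tau$ an assignment allowed by $K$, $X$ a variable, and $x$ a value of $X$.

\smallskip
{\bf Case 1:} \emph{There are $a\in P$ and $b\in Q$ such that neither divides the other.}
Let $a'=a/\gcd(a,b)$ and $b'=b/\gcd(a,b)$. These numbers are coprime and at least $2$, so $(a',b')$-CSP is W[1]-hard by Lemma~\ref{lem:csp}. Its instances satisfy $a'q=b'r$.

Create elements $e_K$ of capacity $-bb'$, and elements $e_{K,\tau}$ and $e_{X,x}$ of capacity $0$. There are three kinds of moves.
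\begin{enumerate}
\item For each $(K,\tau)$, there are $b'$ copies of a move that lowers $e_K$ by $b$ and raises $e_{K,\tau}$ by $a$.
\item For each $(K,\tau)$ and each of the $a'$ variables $X$ of $K$, one move lowers $e_{K,\tau}$ by $b$ and raises $e_{X,\tau(X)}$ by $a$.
\item For each $(X,x)$, there are $a'$ copies of a move that lowers $e_{X,x}$ by $b$.
\end{enumerate}
Set $\ell=b'q+a'q+a'r$.

\noindent``$\Longrightarrow$'': Given a satisfying assignment, choose all moves of the pairs $(K,\tau)$ and $(X,x)$ that agree with it. These are $\ell$ moves. Each $e_K$ has load $-bb'$. All other loads are $0$, since $ab'=ba'$.

\noindent``$\Longleftarrow$'': Let a solution contain $n_j$ moves of kind $j$. Each $e_K$ is lowered at least $b'$ times, so $n_1\ge b'q$. Summing the loads of all $e_{K,\tau}$ gives $b'n_2\ge a'n_1$. Summing the loads of all $e_{X,x}$ gives $b'n_3\ge a'n_2$. Hence $n_2\ge a'q$ and $n_3\ge a'r$, and by the choice of $\ell$ all these inequalities are tight. So each $e_K$ is lowered exactly $b'$ times, and every other element has load exactly $0$.

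If an element of load $0$ is raised $i$ times and lowered $j$ times, then $a'i=b'j$, so $b'$ divides $i$. Therefore the $b'$ moves lowering $e_K$ all raise the same element $e_{K,\tau_K}$. The chosen moves of kind 2 for $K$ are then exactly the $a'$ moves of $(K,\tau_K)$. For a variable $X$, the elements $e_{X,x}$ are thus raised $b'$ times in total, once for each constraint containing $X$. By the same divisibility, a single element receives all these raises. So the assignments $\tau_K$ agree on every variable.

\smallskip
{\bf Case 2:} \emph{For all $a\in P$ and $b\in Q$, one of the two divides the other.}
If $P=\{a\}$, then some $b\in Q$ is not a multiple of $a$, because $\Gamma$ is not divisible. This $b$ is a proper divisor of $a$, so $a>b$. Likewise, if $Q=\{b\}$, then some $a\in P$ satisfies $a<b$. We use this to build three gadgets. Each has its own new elements, which only the moves named in it can affect.
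\begin{itemize}
\item A \emph{wire} from a set $F$ of moves to a move $\nu$ uses any $a\in P$ and $b\in Q$. It is an element of capacity $a-1$, which each move of $F$ raises by $a$ and $\nu$ lowers by $b$. If a solution contains a move of $F$, it must contain $\nu$. Conversely, the capacity is respected if this implication holds and at most one move of $F$ is chosen.
\item A \emph{fork} from $\mu$ to $\nu_1,\nu_2$ is respected exactly if choosing $\mu$ implies choosing both $\nu_1$ and $\nu_2$. If $|P|\ge2$, use two wires, with two different members of the multiset $P$. Otherwise take $a>b$ and one element of capacity $a-b-1\ge0$, which $\mu$ raises by $a$ and each $\nu_i$ lowers by $b$. This works because $a-2b\le a-b-1<a-b$.
\item A \emph{join} from $\mu_1,\mu_2$ to $\nu$ is respected exactly if choosing $\mu_1$ or $\mu_2$ implies choosing $\nu$. If $|Q|\ge2$, use two wires, with two different members of the multiset $Q$. Otherwise take $a<b$ and one element of capacity $a-1$, which each $\mu_i$ raises by $a$ and $\nu$ lowers by $b$. This works because $2a-b\le a-1<a$.
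\end{itemize}

We reduce from $(2,3)$-CSP. The moves are $\mathrm{sel}(K,\tau)$, $\mathrm{mid}(X,x)$ and $\mathrm{end}(X,x)$, and, for each variable $X$ of $K$, also $\mathrm{out}(K,\tau,X)$ and $\mathrm{in}(K,X,x)$. Their entries are defined by the following elements and gadgets.
\begin{enumerate}
\item For each $K$, an element of capacity $-1$ is lowered by all moves $\mathrm{sel}(K,\tau)$, using any member of $Q$.
\item A fork leads from each $\mathrm{sel}(K,\tau)$ to the two moves $\mathrm{out}(K,\tau,X)$.
\item A wire leads from $\{\mathrm{out}(K,\tau,X):\tau(X)=x\}$ to $\mathrm{in}(K,X,x)$.
\item Let $K_1,K_2,K_3$ be the constraints containing $X$. For each $x$, a join leads from $\mathrm{in}(K_1,X,x)$ and $\mathrm{in}(K_2,X,x)$ to $\mathrm{mid}(X,x)$. A second join leads from $\mathrm{mid}(X,x)$ and $\mathrm{in}(K_3,X,x)$ to $\mathrm{end}(X,x)$.
\end{enumerate}
The positive entries of a move come from at most one gadget. Its negative entries come from one gadget or from item 1. So its nonzero entries form a submultiset of $\Gamma$. Set $\ell=5q+2r$.

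\noindent``$\Longrightarrow$'': Given a satisfying assignment, choose the $\ell$ moves whose $\tau$ or $x$ agrees with it. All implications hold, and at most one chosen move raises any wire. So all capacities are respected.

\noindent``$\Longleftarrow$'': For each $K$, a solution contains some $\mathrm{sel}(K,\tau_K)$. For both variables $X$ of $K$, it then contains $\mathrm{out}(K,\tau_K,X)$ and $\mathrm{in}(K,X,\tau_K(X))$. These are $5q$ moves. For each $X$, the joins force at least one move $\mathrm{mid}(X,\cdot)$. They also force $\mathrm{end}(X,\tau_K(X))$ for all three constraints $K$ containing $X$. The budget leaves room for only one move $\mathrm{end}(X,\cdot)$ per variable. So the assignments $\tau_K$ agree on every variable.\qed
\end{proof}

To turn moves into votes, we cannot use Lemma~\ref{lem:guard}, because the vector may have only two nonzero entries. Instead, we protect the auxiliary votes by a chain of candidates that is too long for the budget. Hemaspaandra and Schnoor~\cite{HS} used such chains for the vectors $\langle a,0,\dots,0,-b\rangle$.

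\begin{theorem}\label{thm:indiv}
Let $f$ be a pure scoring rule that is not divisible and has $s(m)\le m/3$ for all large $m$. Then $f$-CCDV and $f$-CCAV are W[1]-hard with respect to $\ell$. If $s(m)$ is bounded, they are W[1]-complete.
\end{theorem}
\begin{proof}
For large $m$, the most frequent entry of $\alpha^m$ occurs at least $2m/3>(m+1)/2$ times. By purity, it is also the most frequent entry of $\alpha^{m+1}$. So it is eventually constant, and we subtract this constant from all vectors. Since $f$ is not divisible, there is an $m_0$ beyond this point for which the nonzero entries of $\alpha^{m_0}$ are not divisible. Scale all vectors by the same positive factor so that these entries become integers with greatest common divisor $1$. Let $\Gamma$ be the multiset of their negatives. Then $\Gamma$ is not divisible, and by purity every $\alpha^m$ with $m\ge m_0$ contains $-\Gamma$. Fix a positive $a\in\Gamma$.

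The sums of members of $-\Gamma$, with repetitions allowed, are closed under negation. Indeed, members $\gamma,\gamma'$ of opposite signs satisfy $-\gamma=(|\gamma'|-1)\gamma+|\gamma|\gamma'$. By B\'ezout's identity, $1$ and $-1$ are therefore such sums. So every integer $j$ is a sum of $O(|j|)$ members of $-\Gamma$.

Given a {\sc Clique} instance, compute $S$ as in Remark~\ref{rem:fallback}, and an equivalent $\Gamma$-Load instance $(U,\capa,M,\ell)$ by Lemma~\ref{lem:load}. We keep the budget $\ell$. The candidates are $p$, the members of $U$, chain candidates $h_1,\dots,h_\ell$, and dummies. Their number $m$ is fixed below, and $\alpha_1>0$ denotes the largest entry of $\alpha^m$. Put $L_0=U$, $L_i=\{h_i\}$ and $\capa(h_i)=0$. We describe a vote by the nonzero scores that it gives to non-dummies.
\begin{itemize}
\item For each $\mu\in M$, a \emph{move vote} gives $-\mu(u)$ to each $u\in U$.
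\item Two votes give $\alpha_1$ to $p$.
\item For $i=0,\dots,\ell$ in turn, and each $c\in L_i$, we add votes of \emph{level} $i$. Two of them give $\alpha_1$ to $c$. Each of the others gives $c$ one member of $-\Gamma$, and these are chosen so that the total score of $c$ becomes $2\alpha_1-\eta-\capa(c)$. A vote of level $i$ is \emph{positive} if it gives $c$ a positive score. If $i<\ell$, each positive vote of level $i$ also gives $-a$ to $h_{i+1}$.
\end{itemize}
The required corrections are integers that do not depend on $m$. Level $0$ has polynomially many votes, and each further level has at most a constant multiple of the number in the preceding one. So the total number $n$ of votes is independent of $m$, and is at most $2^{O(\ell)}$ times a polynomial in the size of the $\Gamma$-Load instance.

Set $m=\max\{m_0,\,1+|U|+\ell+Sn\}$. By Remark~\ref{rem:fallback}, we may assume that $\alpha^m$ has fewer than $S$ nonzero entries. In each vote, we can then fill the unused positions with nonzero entries by dummies that get $0$ in every other vote. Whichever votes are deleted, a dummy has at most $\alpha_1$ points. The initial score of $p$ is $2\alpha_1$.

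\noindent``$\Longrightarrow$'': Delete the move votes of a solution of the $\Gamma$-Load instance. The score of each $u\in U$ changes by its load, so it ends at most at $2\alpha_1-\eta$. The chain candidates keep the score $2\alpha_1-\eta$, and $p$ keeps $2\alpha_1$. So $p$ wins.

\noindent``$\Longleftarrow$'': Let $D$ be a solution of the CCDV instance. Restoring a vote that gives $\alpha_1$ to $p$ cannot stop $p$ from winning, so we may assume that $p$ keeps the score $2\alpha_1$. Then every other candidate ends with less than $2\alpha_1-\eta+1$ points.

Deleting a positive vote of level $i<\ell$ increases the score of $h_{i+1}$ by $a\ge1$. In that case $D$ must also contain a vote giving $h_{i+1}$ a positive score, that is, a positive vote of level $i+1$. Since $|D|\le\ell$, it follows that $D$ contains no positive vote of level $0$. So, apart from move votes, no vote of $D$ gives a positive score to a member of $U$. Let $\lambda(u)$ be the load of $u\in U$ under the moves whose votes are in $D$. The final score of $u$ is at least $2\alpha_1-\eta-\capa(u)+\lambda(u)$. Hence $\lambda(u)<\capa(u)+1$, and by integrality these moves solve the $\Gamma$-Load instance.

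It remains to show membership in W[1] for bounded $s(m)$. Then only finitely many different entries occur, so we may take them to be bounded integers. Deterministically, we compute the initial scores, sort the candidates by them, and store the $O(1)$ nonzero scores of each vote. Then we guess at most $\ell$ different votes to add or delete. They change the scores of $O(\ell)$ candidates. We compare the new score of $p$ with those of the affected rivals and with that of the best unaffected rival, who is among the first $O(\ell)$ candidates of the sorted list. From the first guess on, this takes $O(\ell^2)$ steps. So the characterization of~\cite{CFG} applies to both problems.\qed
\end{proof}

Together, the theorems give the dichotomy.

\begin{theorem}\label{thm:dich}
Let $f$ be a pure scoring rule that satisfies
\[
\text{(A)}\quad s(m)\log d(m)=o(\log m)\qquad\text{or}\qquad\text{(B)}\quad s(m)=\Omega(\log m).
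\]
With respect to $\ell$, both $f$-CCDV and $f$-CCAV are FPT if (A) holds and $f$ is divisible, and both are W[1]-hard otherwise. Condition (A) holds whenever $s(m)=o(\log m/\log\log m)$. It also holds whenever $d(m)$ is bounded and $s(m)=o(\log m)$.
\end{theorem}
\begin{proof}
Under (B), apply Theorem~\ref{thm:log}. Condition (A) implies $s(m)=o(\log m)$, because $d(m)\ge2$ whenever $s(m)\ge1$. So Theorem~\ref{thm:fpt} or Theorem~\ref{thm:indiv} applies. The first sufficient condition for (A) follows from $d(m)\le s(m)+1$, and the second is immediate.\qed
\end{proof}

Finally, we determine how many candidates a voter may approve or rank before control becomes intractable.

\begin{theorem}\label{thm:trunc}
For $t$-truncated votes under $\mathtt{Borda}_\uparrow$, $\mathtt{Borda}_\downarrow$ or $\mathtt{Borda}_{av}$, CCDV and CCAV can be solved in $O^*((2t\ell)^{O(t\ell)})$ time for $t,\ell\ge1$. Moreover, let $t=t(m)$ be computable in time polynomial in $m$, with $1\le t(m)<m/2$ for all large $m$. With respect to $\ell$, both problems behave as follows.
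\begin{enumerate}
\item For the three Borda variants, they are FPT if $t(m)=o(\log m/\log\log m)$ and W[1]-hard if $t(m)=\Omega(\log m/\log\log m)$.
\item For $t$-approval, they are FPT if $t(m)=o(\log m)$ and W[1]-hard if $t(m)=\Omega(\log m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
From all scores of a truncated vote, subtract its smallest score, and double the result. This gives a nonnegative integer vector with at most $t$ nonzero entries. Each nonzero entry is determined by the position and the length of the vote, so at most $t^2+1$ values occur. Lemma~\ref{lem:alg} gives the running time. The FPT statement in item 1 follows as in Theorem~\ref{thm:fpt}, since $t\log(t^2+1)=o(\log m)$.

Votes that rank exactly $t(m)$ candidates are scored by a scoring rule whose first $t(m)$ entries form a nonconstant arithmetic progression. So Theorem~\ref{thm:log}(b) gives the hardness in item 1. The $t$-approval rule is divisible, with $s(m)=t(m)$ and $d(m)=2$ for large $m$. So item 2 follows from Theorems~\ref{thm:fpt} and~\ref{thm:log}(a).\qed
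\end{proof}

\section{Conclusion}
We extended the W[2]-hardness of Borda control by adding or deleting votes to all scoring rules of polynomial spread. For pure rules of spread $o(\log m/\log\log m)$ or $\Omega(\log m)$, we obtained the parameterized dichotomy asked for in~\cite{ZWG}.

Several questions remain. For $t=\Theta(\log m/\log\log m)$, the $t$-approval rule and the rule $\langle t,\dots,1,0,\dots,0\rangle$ are both divisible and have the same spread, yet control is FPT for the first and W[1]-hard for the second. Unless FPT${}={}$W[1], a classification of the intermediate range therefore needs a finer property of the entries. Rules whose spread oscillates between the two ranges are also not classified in general. Finally, we do not know whether the problems of Theorem~\ref{thm:w2} belong to W[2], even for Borda.

\end{document}
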